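\documentclass[runningheads]{llncs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathcal{K}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\detect}{\textsc{Detect}}
\newcommand{\track}{\textsc{Track}}

\begin{document}

\title{Likelihood-based change point detection in logarithmic space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The likelihood ratio detector raises an alarm when some split of a data stream
scores above a threshold. Its known exact implementations need polynomial space
in the worst case, and those based on convex hulls scale poorly with the
dimension. We show that the detector can be simulated with logarithmically many
candidate splits: on \emph{every} stream, our algorithm stops between the exact
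detectors with thresholds $\sigma$ and $(1+\epsilon)\sigma$. The result covers
binary, categorical, Poisson, gamma and Gaussian data, Markov chains, and linear
regression. For binary data, and for a Gaussian mean in any dimension $d$, it
uses $\bigO(\epsilon^{-2}\log n)$ candidates after $n$ entries. For the Gaussian
mean we determine the deterministic space complexity: it is
$\Theta(d\epsilon^{-2}\log n)$ bits when $d \geq c\log(1/\epsilon)$ and
$n \geq \epsilon^{-4}$. We also show that approximating the best split at all
times is exponentially harder than raising the alarm, as it needs
$\Omega((16\epsilon)^{-d/2})$ bits. In fixed dimension we match this bound up to
logarithmic factors. For binary streams this gives a $(1-\epsilon)$
approximation with $\bigO(\epsilon^{-1/2}\log^{3/2} n)$ space and update time,
which answers a question of Tatti.
\end{abstract}

\section{Introduction}

Suppose that we monitor a stream and know its distribution neither before nor
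after a possible change. The standard approach is to split the $n$ entries seen
so far at an index $i$, fit a model to each side, and compare the likelihood
with that of a single model. We raise an alarm once the log-likelihood ratio of
some split exceeds a threshold $\sigma$. This detector has been studied for
decades~\cite{lorden71,siegmund95,laixing10}. Its drawback is its cost, since an
old index can become the best split long after it was seen.

For binary streams, Tatti~\cite{tatti19} showed how to find a $(1-\epsilon)$
approximation of the best split in $\bigO(\epsilon^{-1}\log^2 n)$ time, using
$\bigO(n^{2/3})$ space. He asked whether the space can be reduced while keeping
the guarantee, and whether other types of data can be handled. Later work offers
two options. Exact methods store a convex hull. The hull can be polynomially
large, and even for i.i.d.\ data in a fixed dimension $d$ it has order
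$\log^d n$ vertices~\cite{romano23,pishchagina}. Grid methods store
$\bigO(\log n)$ candidates, but their guarantees concern the order of the
detection delay and rely on assumptions about the data~\cite{moen}.

Our main result is that a logarithmic list of candidates reproduces the exact
detector on every stream, up to an arbitrarily small change in the threshold
(Propositions~\ref{prop:correct} and~\ref{prop:size}). The algorithm is
deterministic. It never stops before the exact detector with threshold $\sigma$,
and never after the one with threshold $(1+\epsilon)\sigma$. Bounds on false
alarms and on delay therefore carry over from the exact detector, even if the
data are dependent or the model is wrong. We need only a curvature condition on
the likelihood, and the common models satisfy it with a constant that does not
depend on the dimension.

At any single moment our list may approximate the best split poorly. The proof
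uses instead the fact that the detector is still running. We show that if a
discarded index scores clearly better than the stored index before it, then the
stored index itself had a high score at an earlier time.

We then ask how much memory is necessary. For a $d$-dimensional Gaussian mean we
compress the candidates to $\bigO(d)$ bits each on average, and prove that the
total of $\bigO(d\epsilon^{-2}\log n)$ bits is optimal in all three parameters
for deterministic algorithms, provided that $d \geq c\log(1/\epsilon)$ and
$n \geq \epsilon^{-4}$ (Propositions~\ref{prop:bits} and~\ref{prop:lower}). For
a scalar stream and fixed $\epsilon$, the upper bound is of the same order as
the memory needed to count to $n$.

Finally, we consider the guarantee of~\cite{tatti19}, which must hold at all
times. We achieve it in polylogarithmic space in any fixed dimension
(Proposition~\ref{prop:track}). For binary streams this also improves the
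running time of~\cite{tatti19}. However, this guarantee needs space exponential
in the dimension (Proposition~\ref{prop:tracklower}).

Section~\ref{sec:prel} defines the problems and the models. We prove the key
inequality in Section~\ref{sec:forget} and turn it into an algorithm in
Section~\ref{sec:list}. Section~\ref{sec:bits} gives the matching bounds in
bits, and Section~\ref{sec:track} treats approximation at all times. Earlier
work is discussed in Section~\ref{sec:related}, and open questions in
Section~\ref{sec:conclusions}.

\section{Preliminaries and problem definition}\label{sec:prel}

We represent the $t$th entry by its sufficient statistic $X_t$, which lies in a
convex cone $\cone \subseteq \R^D$ containing $0$. For example, a binary entry
is $(1,0)$ or $(0,1)$, and a Gaussian entry $x \in \R^d$ is $(1,x)$. We write
$S(i,j) = X_{i+1} + \dots + X_j$.

Let $\ell : \cone \to \R$ be the maximal log-likelihood of a segment as a
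function of its statistic, omitting terms that cancel in likelihood ratios. As a
supremum of linear functions, $\ell$ is positively homogeneous and subadditive,
and hence convex. Define
\[
  J(X,Y) = \ell(X) + \ell(Y) - \ell(X+Y) \geq 0 .
\]
The \emph{score} of an index $0 \leq i \leq n$ at time $n$, and the best score,
are
\[
  q(i,n) = J(S(0,i), S(i,n)) \quad\text{and}\quad \opt_n = \max_i q(i,n) .
\]
A threshold is a positive non-decreasing sequence $\sigma = (\sigma_n)$, such as
a constant, or $\tau + \log n$ as in~\cite{tatti19}. The exact detector stops at
time $T(\sigma) = \min\{n \mid \opt_n > \sigma_n\}$, which may be infinite.

We study two problems. In both, the stream is arbitrary and is read once, and
$0 < \epsilon \leq 1$.

\begin{problem}[\detect]
Given $\sigma$ and $\epsilon$, stop at a time $T$ such that
$T(\sigma) \leq T \leq T((1+\epsilon)\sigma)$.
\end{problem}

\begin{problem}[\track]
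Given $\epsilon$, report at every time $n$ an index $i$ and its score, such that
$q(i,n) \geq (1-\epsilon)\opt_n$.
\end{problem}

We need a way to say that one segment carries much less data than another.
Length is not enough, since a short binary segment may contain most of the 1s.
We therefore equip the model with a linear map $M$ that sends each $X \in \cone$
to a positive semidefinite $m \times m$ matrix. We write $W \preceq Z$ if
$M(Z) - M(W)$ is positive semidefinite. For binary data $M$ is the diagonal
matrix of the two counts.

\begin{definition}
Let $\kappa \geq 1$. A model is \emph{$\kappa$-stable} if the following holds
whenever $Z, W_1, W_2 \in \cone$ and $W_1, W_2 \preceq Z$. For $|u| < 1$ the
point $Z + u(W_1 - W_2)$ lies in $\cone$, the function
$f(u) = \ell(Z + u(W_1 - W_2))$ is twice continuously differentiable, and
\[
  f''(u) \leq \kappa f''(u') \quad\text{for all } u, u' \in [-1/2, 1/2] .
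\]
\end{definition}

Note that stability is a property of the likelihood function. It assumes nothing
about how the stream is generated.

\begin{proposition}\label{prop:stable}
The following models are $27$-stable in every dimension.
\begin{enumerate}
\item[(a)] Gaussian linear regression with identity noise covariance, where $M$
is the Gram matrix of the regressors. This includes the Gaussian mean in $\R^d$,
where $m = 1$ and $M$ is the number of entries.
\item[(b)] Categorical data, where $M$ is the diagonal matrix of the counts.
\item[(c)] Poisson data, and gamma data with known shape, where $M$ is the
diagonal matrix holding the number of entries and their sum.
\item[(d)] Gaussian data with unknown mean and covariance, where
$M = \sum (1,x)(1,x)^\top$. To keep the likelihood finite, each entry is here a
batch of samples with a non-singular sample covariance.
\end{enumerate}
Products of these models, with block diagonal $M$, are also $27$-stable. This
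includes finite Markov chains, represented by their transition counts.
\end{proposition}

The proof is a direct calculation, given in Appendix~\ref{app:stable}.

Let $\rho$ be the ratio of the largest to the smallest non-zero eigenvalue found
among the matrices $M(S(i,j))$ with $0 \leq i < j \leq n$, and set
\[
  \Lambda = m \log 2\rho .
\]
For binary data, and for the Gaussian mean in any dimension,
$\Lambda \in \bigO(\log n)$. For $m$ categories $\Lambda \in \bigO(m\log n)$,
and for $d$ Poisson counts bounded by $R$ we have $\Lambda \in \bigO(d\log nR)$.

\section{Bounding the score of a discarded index}\label{sec:forget}

In this section we bound the score of an index $i$ by two scores of a nearby
index $g$. We assume that the model is $\kappa$-stable. First we define what
nearby means.

\begin{definition}
Let $0 \leq g \leq i \leq n$. The interval $(g,i)$ is \emph{$\delta$-light} at
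time $n$ if
\[
  S(g,i) \preceq \delta S(0,g) \quad\text{and}\quad S(g,i) \preceq \delta S(i,n) .
\]
\end{definition}

A subinterval of a light interval is light, and a light interval stays light as
$n$ grows.

Our first step is to show that a small likelihood ratio forces a very small
curvature.

\begin{proposition}\label{prop:curv}
Let $Z, W \in \cone$ with $W \preceq \delta Z$, and assume
$v = 1/(2\delta) > 1$. Then $f(u) = \ell(Z + uW)$ satisfies
\[
  f''(u) \leq \frac{\kappa J(Z,W)}{v-1} \quad\text{for } |u| \leq v .
\]
\end{proposition}

\begin{proof}
Stability, applied with $W_1 = W/\delta$ and $W_2 = 0$, shows that the values of
$f''$ on $[-v,v]$ are within a factor $\kappa$ of each other. Subadditivity
gives $f(u+h) \leq f(u) + h\ell(W)$ for $h > 0$, so $f'(v) \leq \ell(W)$.
Convexity gives $f(1) - f(0) \leq f'(1)$. Hence, for some $\xi \in [1,v]$,
\[
  J(Z,W) = \ell(W) - (f(1) - f(0)) \geq f'(v) - f'(1) = (v-1) f''(\xi) .
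\]
The claim follows from $f''(u) \leq \kappa f''(\xi)$.\qed
\end{proof}

We can now prove the key inequality. Note that $q(g,i)$ is the score that $g$
had at the earlier time $i$.

\begin{proposition}\label{prop:key}
Let $\delta = \epsilon^2/(20\kappa)$. If $(g,i)$ is $\delta$-light at time $n$,
then
\[
  q(i,n) \leq q(g,n) + \epsilon \max\{q(g,n),\, q(g,i)\} .
\]
\end{proposition}

\begin{proof}
Write $U = S(0,g)$, $W = S(g,i)$, $Y = S(i,n)$, and
$v = 1/(2\delta) = 10\kappa/\epsilon^2$. Let $s = \max\{q(g,n), q(g,i)\}$ and
$\Delta = q(i,n) - q(g,n)$. We may assume that $\Delta > 0$.

Moving the split from $i$ to $g$ transfers $W$ from the left side to the right
side. We transfer $u$ copies of $W$ instead, and define
\[
  F(u) = J(U + (1-u)W,\ Y + uW), \qquad 0 \leq u \leq v .
\]
Both arguments lie in $\cone$ by stability, so $F \geq 0$. Moreover,
$F(0) = q(i,n)$ and $F(1) = q(g,n)$.

We have $J(U,W) = q(g,i) \leq s$, and expanding the definitions gives
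$J(Y,W) = J(U,W) + \Delta$. The sum of the two arguments in $F$ does not depend
on $u$. Thus Proposition~\ref{prop:curv}, applied to $U$ and to $Y$, yields
\[
  F'' \leq \frac{\kappa(2s+\Delta)}{v-1} \leq \frac{\epsilon^2(2s+\Delta)}{9}
  \quad\text{on } [0,v] .
\]
Let $u = 1 + 2/\epsilon$, so that $u \leq 3/\epsilon \leq v$. The error formula
for linear interpolation at $0$ and $1$ gives a point $\xi \in [0,u]$ with
\[
  0 \leq F(u) = F(1) - (u-1)\Delta + \tfrac12 u(u-1) F''(\xi) .
\]
Dividing by $u - 1$, we obtain
\[
  \Delta \leq \frac{\epsilon s}{2} + \frac{\epsilon(2s+\Delta)}{6}
  \leq \frac{5\epsilon s}{6} + \frac{\Delta}{6},
\]
that is, $\Delta \leq \epsilon s$.\qed
\end{proof}

\section{Maintaining the candidates}\label{sec:list}

Proposition~\ref{prop:key} says that we may forget the interior of a light
interval, as long as we keep testing its left end. We maintain a sorted list $C$
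of indices together with their statistics $S(0,g)$, and delete an index whenever
its two neighbors span a light interval. The pseudo-code is given in
Algorithm~\ref{alg:detect}. It needs to know neither the length of the stream
nor $\Lambda$.

\begin{algorithm}[ht]
\caption{$\textsc{SparseDetect}(\sigma,\epsilon)$, solves \detect{} for a
$\kappa$-stable model.}\label{alg:detect}
$\delta \leftarrow \epsilon^2/(20\kappa)$; $C \leftarrow \{0\}$\;
\For{$n = 1, 2, \ldots$}{
  read $X_n$, add $n$ to $C$, and store $S(0,n)$\;
  \ForEach{$g \in C \setminus \{0,n\}$, in increasing order}{
    $g^-, g^+ \leftarrow$ current neighbors of $g$ in $C$\;
    \lIf{$(g^-,g^+)$ is $\delta$-light at time $n$}{delete $g$ from $C$}
  }
  \lIf{$q(g,n) > \sigma_n$ for some $g \in C$}{stop and \Return $g$}
}
\end{algorithm}

\begin{proposition}\label{prop:correct}
For every $\kappa$-stable model and every stream, \textsc{SparseDetect} stops at
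a time $T$ with $T(\sigma) \leq T \leq T((1+\epsilon)\sigma)$.
\end{proposition}

\begin{proof}
The algorithm stops only after finding a score above the threshold, so
$T \geq T(\sigma)$.

Assume that round $n$ ends without stopping. Then every score tested so far is
at most $\sigma_n$. Let $i \leq n$ be an index outside $C$, and let $g < i < g'$
be its neighbors in $C$. The gap $(g,g')$ was created by a deletion, so it is
$\delta$-light at time $n$, and so is $(g,i)$. Deleted indices never return.
Hence $g$ was in $C$ at the end of round $i$, and both $q(g,i)$ and $q(g,n)$
have been tested. Proposition~\ref{prop:key} gives
$q(i,n) \leq (1+\epsilon)\sigma_n$. Thus $\opt_n \leq (1+\epsilon)\sigma_n$ for
all $n < T$, which means that $T \leq T((1+\epsilon)\sigma)$.\qed
\end{proof}

Next we show that the list is short.

\begin{proposition}\label{prop:size}
After each round, $|C| \in \bigO(\kappa\epsilon^{-2}\Lambda)$.
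\end{proposition}

\begin{proof}
Let $c_0 < c_1 < \cdots$ be the members of $C$. When $c_{j+1}$ was examined, its
neighbors spanned a subinterval of $(c_j,c_{j+2})$ that was not light. So
$(c_j,c_{j+2})$ is not light. Write $A_j = M(S(0,c_{2j}))$ and
$B_j = M(S(c_{2j},n))$. Then, in the semidefinite order, each $j$ satisfies
\[
  A_{j+1} \not\preceq (1+\delta)A_j \quad\text{or}\quad
  B_j \not\preceq (1+\delta)B_{j+1} .
\]

We count the steps of the first kind. Scale $M$ so that all non-zero eigenvalues
lie in $[1,\rho]$, and let $\Phi_j$ be the sum of the logarithms of the non-zero
eigenvalues of $A_j$. Since $A_j \preceq A_{j+1}$, the sequence $\Phi_j$ is
non-decreasing, and it lies in $[0, m\log\rho]$. The rank increases in at most
$m$ steps. In any other step $A_j$ and $A_{j+1}$ have the same range, on which
the eigenvalues of $A_j^{-1/2}A_{j+1}A_j^{-1/2}$ are at least $1$. If the step
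is of the first kind, one of them exceeds $1+\delta$, and so
$\Phi_{j+1} - \Phi_j > \log(1+\delta)$. Hence there are at most
$m + m\log\rho/\log(1+\delta) \in \bigO(\Lambda/\delta)$ steps of the first
kind. The same argument applies to the matrices $B_j$ in reverse order.\qed
\end{proof}

A round takes $\bigO(|C|)$ evaluations of $\ell$ and comparisons of matrices.
For the Gaussian mean, both the worst-case time per entry and the number of
stored reals are $\bigO(d\epsilon^{-2}\log n)$.

Proposition~\ref{prop:correct} holds for each stream separately. Consequently,
under any distribution of the data and for every $t$,
\[
  \Pr[T((1+\epsilon)\sigma) \leq t] \leq \Pr[T \leq t] \leq \Pr[T(\sigma) \leq t] .
\]
In high dimensions the threshold is large, and an additive guarantee is more
useful. For a constant $\sigma$ and any $0 < \eta \leq \sigma$, setting
$\epsilon = \eta/\sigma$ gives $T(\sigma) \leq T \leq T(\sigma+\eta)$ with
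$\bigO(\kappa\Lambda\sigma^2/\eta^2)$ candidates.

\section{Determining the space complexity}\label{sec:bits}

In this section we count the bits that an algorithm carries from one entry to
the next. We consider the Gaussian mean with a constant threshold. The entries
are $x_t \in \R^d$, and we write $P_t = x_1 + \dots + x_t$. For $0 < i < t$ we
have $2q(i,t) = r(i,t)^2$, where
\begin{equation}\label{eq:r}
  r(i,t) = \frac{\norm{P_i - (i/t)P_t}}{\sqrt{i(t-i)/t}}
  = \sqrt{\frac{i}{t}}\,
  \norm{\frac{P_t - P_i}{\sqrt{t-i}} - \frac{\sqrt{t-i}}{i}P_i} .
\end{equation}

Storing each candidate accurately would cost an additional factor of $\log n$.
We can avoid this cost because, before an alarm, each prefix sum is well
predicted by the neighboring one.

\begin{proposition}\label{prop:bits}
Let $n \geq 2/\epsilon$. For streams of at most $n$ entries, each of norm at
most $n^{\bigO(1)}\sqrt{\sigma}$, \detect{} can be solved deterministically with
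$\bigO(d\epsilon^{-2}\log n)$ bits.
\end{proposition}

\begin{proof}
Scale the data so that $2\sigma = 1$. We use the following fact: if $R \geq 1$,
an integer vector $z$ with $\norm{z} \leq R\sqrt d$ can be written with
$\bigO(\sum_k \log(2+|z_k|)) \subseteq \bigO(d\log 2R)$ bits.

\emph{Stored data.} Round each entry to the lattice
$\frac{\epsilon}{8\sqrt{nd}}\mathbb{Z}^d$. As a function of the stream, $r(i,t)$
is a seminorm with $r(i,t)^2 \leq \sum_j \norm{x_j}^2$, so rounding changes it
by at most $\epsilon/16$. From now on $P_t$ refers to the rounded stream. We
store $t$ and $P_t$ exactly, with $\bigO(d\log n)$ bits.

Let $\delta = (\epsilon/4)^2/540$ and $p = \lceil 2/\delta \rceil + 3$. For
$0 \leq j \leq \lceil\log_2 n\rceil$, level $j$ holds the multiples
$g \in [0,t]$ of $2^j$ with $\min(g,t-g) \leq p2^j$. An index enters a level at
time $t = g$ and never returns after leaving. Level $0$ stores $P_g$ exactly.
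Level $j \geq 1$ stores $P_g$ rounded to the lattice
$\sqrt{2^j/d}\,\mathbb{Z}^d$, with an error of at most $2^{j/2}$.

\emph{Testing.} For $0 < g < t$, let $j$ be the smallest level with
$\min(g,t-g) \leq p2^j$. Call $g$ \emph{active} at time $t$ if $2^j$ divides
$g$. We estimate $r(g,t)$ for each active $g$ from its copy on level $j$, and
stop if an estimate exceeds $1+\epsilon/8$. If $j \geq 1$, then
$g(t-g)/t \geq \min(g,t-g)/2 > p2^{j-2}$. By Eq.~\ref{eq:r}, using the copy adds
an error of at most $2/\sqrt p \leq \epsilon/16$. So each estimate is within
$\epsilon/8$ of the value for the original stream, and $T \geq T(\sigma)$.

Assume that we have not stopped by the end of round $t$, and let $0 < i < t$ be
inactive. Then $x = \min(i,t-i) > p$. Let $j \geq 1$ be the smallest level with
$x \leq (p-1)2^j$, and let $g = 2^j\lfloor i/2^j \rfloor$. Both $g$ and $t-i$
are at least $x - 2^j > 2^j(p-3)/2 \geq 2^j/\delta$, so $(g,i)$ is
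$\delta$-light. Also $\min(g,t-g) \leq x + 2^j \leq p2^j$, so $g$ is active at
time $t$. It was then active at time $i$ as well, because its level does not
decrease over time. Proposition~\ref{prop:key}, applied to the original stream
with $\epsilon/4$, bounds every $r(i,t)^2$ by
$(1+\epsilon/4)^3 \leq 1+\epsilon$. Hence $T \leq T((1+\epsilon)\sigma)$.

\emph{Encoding.} If we have not stopped, then all values of $r$ so far are at
most $2$ for the rounded stream. Write $\mu_t = P_t/t$. For
$0 \leq a < b \leq t$, Eq.~\ref{eq:r} gives
\[
  \norm{P_b - P_a - (b-a)\mu_t}
  \leq \norm{P_a - a\mu_b} + \frac{b-a}{b}\norm{P_b - b\mu_t}
  \leq 4\sqrt{b-a} .
\]
Level $j \geq 1$ consists of two runs of $\bigO(p)$ consecutive multiples of
$2^j$. One starts at $0$ and the other ends within $2^j$ of $t$. Starting from
$P_0 = 0$ and from $P_t$, we can use $\mu_t$ to predict each copy from the
previous one, with error $\bigO(2^{j/2})$. The offset from the lattice point
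closest to the prediction takes $\bigO(d)$ bits. This encoding is lossless, so
we can redo it in every round without accumulating errors. Each of these
$\bigO(\log n)$ levels takes $\bigO(pd)$ bits, and level $0$ takes
$\bigO(pd\log n)$ bits.\qed
\end{proof}

Our next step is to show that none of the three factors can be improved.

\begin{proposition}\label{prop:lower}
There is a constant $c$ such that, for $\epsilon \leq 1/320$,
$d \geq c\log(1/\epsilon)$ and $n \geq \epsilon^{-4}$, every deterministic
algorithm for \detect{} needs $\Omega(d\epsilon^{-2}\log n)$ bits on streams of
at most $n$ entries, each of norm $\bigO(\sqrt\sigma)$.
\end{proposition}

The stream in the proof has $\Omega(\log n)$ zones, each containing
$\Omega(\epsilon^{-2})$ small bumps in different directions. A drift is chosen
so that a suitable continuation brings all indices of one zone, simultaneously,
just below the threshold. A single bump then decides whether there is an alarm.

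\begin{proof}
Let $p \geq 8$ be the power of two with
$1/(40\epsilon) < p \leq 1/(20\epsilon)$, and let $k = p^2/8$. Let
$j^* = \lfloor \log_{64}(n\epsilon^3) \rfloor$, so that
$j^* + 1 \geq \frac14\log_{64} n$. For $0 \leq j \leq j^*$ set $w_j = 64^jp^2$,
and call $[w_j, 2w_j]$ \emph{zone} $j$.

Fix a unit vector $e$ and a set $V$ of $2^{\Omega(d)}$ unit vectors orthogonal
to $e$, with pairwise inner products at most $1/2$. Normalized random sign
vectors provide such a set. If $c$ is large enough, then $|V| \geq k^2$. We
construct a stream for every choice of subsets $V_0, \dots, V_{j^*} \subseteq V$
of size $k$.

\emph{The drift.} For $s \geq 0$ define
\[
  a(s) = \min\Big\{ 0.6\sqrt s,\ \min_j \big(\sqrt{3w_j+s} - 1.5\sqrt{w_j}\big) \Big\} .
\]
This function is concave and non-decreasing, and $a(0) = 0$. Hence
$|a(s) - a(s')| \leq a(|s-s'|) \leq 0.6\sqrt{|s-s'|}$. The expression
\[
  3w + s - (1.5\sqrt w + 0.6\sqrt s)^2 = 0.75w - 1.8\sqrt{ws} + 0.64s
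\]
is negative for $w \leq s \leq 2w$. It is at least $0.4\max(s,w)$ for
$s \leq w/32$ and for $s \geq 64w$. So in zone $j$ the minimum defining $a$ is
attained by the $j$th term, and for $w = w_j$ we have
\begin{equation}\label{eq:drift}
  (1.5\sqrt w + a(s))^2 - (3w+s)\
  \begin{cases}
    = 0 & \text{in zone } j,\\
    \leq -0.4\max(s,w) & \text{in the other zones},\\
    \leq 0 & \text{everywhere}.
  \end{cases}
\end{equation}

\emph{The bumps.} Let $h_j = \sqrt{w_j}/p = 8^j$. Divide zone $j$ into $k$ slots
of length $8h_j^2$, one for each $v \in V_j$. Within the slot of $v$, let $z(s)$
move linearly from $0$ to $h_jv$ at the midpoint, and linearly back to $0$.
Outside the zones let $z(s) = 0$. Within one slot,
\[
  \norm{z(s) - z(s')} \leq \min\{h_j,\ |s-s'|/(4h_j)\} \leq \tfrac12\sqrt{|s-s'|} .
\]
Since $z$ vanishes at the ends of each slot,
$\norm{z(s) - z(s')}^2 \leq |s-s'|/2$ for all $s$ and $s'$. Thus
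$y(s) = a(s)e + z(s)$ satisfies
\begin{equation}\label{eq:holder}
  \norm{y(s) - y(s')}^2 \leq 0.86\,|s-s'| .
\end{equation}

\emph{The stream.} Let $E = 7w_{j^*}$, $N = 400pE$, and $t_0 = N + 2w_{j^*}$.
The stream starts with $N$ zeros. The following entries are defined by
$P_{t_0} - P_{t_0-s} = y(s)$ for $0 \leq s \leq 2w_{j^*}$.

A \emph{query} $(j,u)$, where $u \in V$, continues the stream from $t_0$.
Writing $w = w_j$, it consists of $b = 4w + 1.5w/p$ equal entries with sum
$B = \sqrt w\,(1.5e + u)$. Note that $b$ is an integer, $\norm{B}^2 \leq b$, and
the total length is at most $N + E \leq 2807p^3 64^{j^*} \leq n$. We have
\[
  \norm{B + y(s)}^2
  = (1.5\sqrt w + a(s))^2 + w + 2\sqrt w\,\langle u, z(s)\rangle + \norm{z(s)}^2 .
\]
We bound this with Eq.~\ref{eq:drift}.
\begin{itemize}
\item If $z(s) = 0$, it is at most $4w + s \leq b + s$.
\item In a zone other than $j$ we have $\norm{z(s)} \leq \sqrt s/8$. The last
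two terms then add up to less than $0.4\max(s,w)$, and the same bound holds.
\item In zone $j$, in the slot of a vector $v \neq u$, it is at most
$4w + s + w/p + w/p^2 \leq b + s$.
\item If $u \in V_j$, then at the midpoint of its slot in zone $j$ it is at
least $4w + s + 2w/p \geq (1 + \frac{1}{14p})(b+s)$, since $b + s \leq 7w$.
\end{itemize}

Call $i$ \emph{special} if $u \in V_j$ and $t_0 - i$ lies strictly inside the
slot of $u$ in zone $j$. We claim that $\norm{P_t - P_i}^2 \leq t-i$ whenever
$N \leq i < t$ and $i$ is not special. For $t \leq t_0$ this follows from
Eq.~\ref{eq:holder}, even for special $i$. For $i \geq t_0$ it follows from
$\norm{B}^2 \leq b$. Otherwise, $\norm{P_t - P_i}^2 - (t-i)$ is convex in $t$ on
$[t_0, t_0+b]$, and we have shown that it is non-positive at both ends.

\emph{The scores.} The index $N$ is not special, so $\norm{P_i} \leq \sqrt E$
for all $i$. Let $\xi = E/N = 1/(400p)$ and
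$r_0 = \norm{P_t - P_i}/\sqrt{t-i}$. For $i \geq N$, Eq.~\ref{eq:r} gives
\[
  (1-\xi)(r_0 - \xi) \leq r(i,t) \leq r_0 + \xi .
\]
For $i < N$ we have $r(i,t) = 0$ if $t \leq N$, and $r(i,t) \leq r(N,t)$
otherwise. By scaling we may assume that $2\sigma = (1+\xi)^2$. Then no score
exceeds $\sigma$ up to time $t_0$, and later only a special index can exceed it.
If $u \in V_j$, the index $i$ at the midpoint of its slot satisfies
\[
  \frac{q(i,t_0+b)}{\sigma} \geq (1-\xi)^6\Big(1 + \frac{1}{14p}\Big)
  > 1 + \frac{1}{20p} \geq 1 + \epsilon .
\]

A correct algorithm is therefore still running at time $t_0$, and it stops
during the query $(j,u)$ if and only if $u \in V_j$. So its state at time $t_0$
determines all the sets $V_j$. There are
$\binom{|V|}{k}^{j^*+1} \geq |V|^{k(j^*+1)/2}$ choices, and the logarithm of
this number is $\Omega(d\epsilon^{-2}\log n)$.\qed
\end{proof}

The proof has two further consequences. First, an algorithm that stops only when
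a stored index scores above $\sigma$ must store an index inside every slot.
Hence the $\bigO(\epsilon^{-2}\log n)$ candidates of \textsc{SparseDetect} are
optimal in this range of parameters. Second, setting $\epsilon = n^{-1/4}$ shows
that computing $T(\sigma)$ exactly and deterministically takes
$\Omega(d\sqrt n)$ bits when $d \geq c\log n$.

\section{Tracking the best score}\label{sec:track}

Proposition~\ref{prop:key} does not solve \track, because its error is
proportional to a past score, which may be much larger than $\opt_n$. The next
result shows that the problem is indeed harder.

\begin{proposition}\label{prop:tracklower}
There is a constant $\epsilon_0 > 0$ such that, for all
$\epsilon \leq \epsilon_0$ and $d \geq 1$, solving \track{} for the Gaussian
mean in $\R^d$ needs $\Omega((16\epsilon)^{-d/2})$ bits. This holds for streams
of length $\bigO((16\epsilon)^{-d/2})$, and for randomized algorithms whose last
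answer is correct with probability $2/3$.
\end{proposition}

The proof is given in Appendix~\ref{app:track}.

We now match this dependence on $\epsilon$ in fixed dimension. We say that a
model has \emph{counters} if $M$ is diagonal and each $M(X_t)$ is a non-zero
integer matrix. Binary, categorical and Poisson data have counters. So does the
Gaussian mean with arbitrary real entries, for which $D = d+1$. Let $N_n$ be the
largest entry of $M(S(0,n))$, and let $L_n = m\log_2 2N_n$.

\begin{proposition}\label{prop:track}
Assume a $\kappa$-stable model with counters, where $\kappa$ and $D$ are
constants. Then \track{} can be solved deterministically by storing
\[
  \bigO\big(\epsilon^{-(D-1)/2} L_n^{(D+1)/2}\big)
\]
indices with their statistics. For binary streams, the number of stored indices
and the worst-case time per entry are both $\bigO(\epsilon^{-1/2}\log^{3/2} n)$.
\end{proposition}

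The idea is to keep a geometric summary of each light interval. The \emph{width}
of a set in a direction $\theta$ is the difference between the maximum and the
minimum of $\langle\theta,\cdot\rangle$ on the set. An \emph{$\eta$-kernel} is a
subset that retains a fraction $1-\eta$ of the width in every direction. For
fixed $D$, every finite set $A \subset \R^D$ has an $\eta$-kernel of size
$\bigO(\eta^{-(D-1)/2})$. For $D = 2$ it can be found in
$\bigO(|A| + \eta^{-1/2})$ time~\cite{ahv04,chan06}.

We first show that such a summary preserves the best score.

\begin{proposition}\label{prop:kernel}
Let $(g,g')$ be $\frac12$-light at time $n$. Let $H$ be the convex hull of
$\{S(0,i) \mid g \leq i \leq g'\}$, and let $H'$ be the convex hull of
$\{S(0,i) \mid i \in I\}$, where $I \subseteq [g,g']$. If
$H \subseteq H' + \eta(H-H)$, then
\[
  \max_{i \in I} q(i,n) \geq (1 - (1+4\kappa)\eta) \max_{g \leq i \leq g'} q(i,n) .
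\]
\end{proposition}

\begin{proof}
The function $F(X) = J(X, S(0,n) - X)$ is convex and non-negative on $H$. The
two maxima in the claim are therefore the maxima of $F$ on $H'$ and on $H$. Let
$F^* = F(X)$ be the latter. Write $X = X' + \eta(Y' - Y)$ with $X' \in H'$ and
$Y, Y' \in H$, and define $f(u) = F(X + u(Y-X))$ on $[0,1]$.

Let $W = S(g,g')$. We can write $X = S(0,g) + W_1$ and $Y = S(0,g) + W_2$, where
$W_k$ and $W - W_k$ lie in $\cone$. Lightness gives $2W_k \preceq X$ and
$2(W - W_k) \preceq S(0,n) - X$. Applying stability to the two non-constant
terms of $f$, we see that the values of $f''$ on $[0,1]$ are within a factor
$\kappa$ of each other. For some $\xi$,
\[
  f''(\xi)/4 = f(0) - 2f(1/2) + f(1) \leq 2F^*,
\]
so $f'' \leq 8\kappa F^*$. Since $f(0) = F^*$ and $f(1) \geq 0$, Taylor's
formula gives $f'(0) \geq -(1+4\kappa)F^*$.

Let $G = (X + \eta Y)/(1+\eta) = (X' + \eta Y')/(1+\eta)$. Using convexity
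twice,
\[
  (1+\eta)F^* - \eta(1+4\kappa)F^* \leq (1+\eta)F(G) \leq F(X') + \eta F^* .
\]
Hence $F(X') \geq (1 - (1+4\kappa)\eta)F^*$.\qed
\end{proof}

Errors add up when kernels are merged, so we need light intervals in which each
index takes part in only a few merges.

\begin{proof}[of Proposition~\ref{prop:track}]
Consider a counter whose current total is $N$. Call a dyadic interval
$[k2^j, (k+1)2^j)$ \emph{admissible} if $j = 0$ or
$2^{j+1} \leq \min\{k2^j,\ N - (k+1)2^j\}$. The maximal admissible intervals
partition $\{0,\dots,N\}$. A maximal interval of length $2^j$ has an
inadmissible parent, so it lies within $\bigO(2^j)$ of $0$ or $N$. Hence the
partition has $\bigO(\log 2N_n)$ parts. Admissible intervals stay admissible as
$N$ grows.

Put two indices in the same \emph{block} if, for every counter, the values of
the counter at these indices lie in the same part. Counters are non-decreasing,
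so the blocks are $\bigO(L_n)$ runs of consecutive indices. By admissibility,
each block spans a $\frac12$-light interval. A new index forms its own block,
and old blocks can only merge. The block of $i$ grows only when one of the $m$
parts containing its counter values grows. A part of length above $1$ is shorter
than any value it contains, so this happens at most $L_i$ times.

For each block we store its end points and a subset of its points $S(0,i)$. When
blocks merge at time $t$, we replace the union of their subsets by an
$\eta_t$-kernel of that union, where $\eta_t = \eta/L_t$ and
$\eta = \epsilon/(1+4\kappa)$. We report the stored index with the best score.

Fix a block at time $n$, with hulls $H$ and $H'$ as in
Proposition~\ref{prop:kernel}. Fix an index $i$ in it and a direction $\theta$.
Follow the maximum of $\langle\theta,\cdot\rangle$ over the subset stored for
the block of $i$. It starts at $\langle\theta, S(0,i)\rangle$. A merge at time
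$t \geq i$ lowers it by at most $\eta_t \leq \eta/L_i$ times the width of $H$.
The total loss is thus at most $\eta$ times this width. As this holds for all
$i$ and $\theta$, and the width is the support function of $H-H$, we have
$H \subseteq H' + \eta(H-H)$. Proposition~\ref{prop:kernel}, applied to the
block of an optimal index, gives the $(1-\epsilon)$ guarantee.

Each of the $\bigO(L_n)$ blocks stores $\bigO((L_n/\epsilon)^{(D-1)/2})$ points.
For binary streams $D = 2$ and $L_n \in \bigO(\log n)$. In one round we update
the blocks in $\bigO(\log n)$ time, compute $\bigO(\log n)$ kernels of disjoint
sets of stored points, and score each stored point. This takes
$\bigO(\epsilon^{-1/2}\log^{3/2} n)$ time in total.\qed
\end{proof}

\section{Related work}\label{sec:related}

Likelihood ratio detectors with unknown parameters were analyzed by
Lorden~\cite{lorden71}, by Siegmund and Venkatraman~\cite{siegmund95}, and by
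Lai and Xing~\cite{laixing10}. One way to save memory is to use a different
statistic, as done by Lorden and Pollak~\cite{lordenpollak08} and by Chen et
al.~\cite{chen22}. These methods have strong guarantees under a probabilistic
model. They do not aim to reproduce the likelihood ratio on a given stream.

Exact methods rely on the fact that the best split is a vertex of the convex
hull of the prefix sums. These vertices are the border indices of
Tatti~\cite{tatti19}, and the candidates of Romano et al.~\cite{romano23} and
Ward et al.~\cite{ward23}. Pishchagina et al.~\cite{pishchagina} extended the
approach to multivariate exponential families. They showed that continuous
i.i.d.\ data yield asymptotically $(2/d!)\log^d n$ vertices in expectation, and
reported that the exact method is impractical for $d > 5$. Our methods are
approximate, but their space bounds hold for all streams.

Geometric grids of candidates are an old idea. They appear in the window-limited
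schemes of Lai~\cite{lai95} and in the adaptive windows of Bifet and
Gavald\`a~\cite{bifet07}. The closest work to ours is by Moen~\cite{moen}, who
maintains $\bigO(\log n)$ candidates for a large class of tests, including
likelihood ratios. He bounds the delay for independent data, provided that the
test keeps its power when the change point is misplaced by a constant factor.
Our contribution is the comparison with the full scan, which holds on every
stream and to any accuracy, together with the lower bounds.

Several of our tools come from elsewhere. The deletion rule in
Algorithm~\ref{alg:detect} is a two-sided version of the exponential histogram
of Datar et al.~\cite{datar02} and of its matrix form by Braverman et
al.~\cite{braverman20}. Stability is similar to the Hessian stability used in
optimization~\cite{karimireddy18}. The last step of Proposition~\ref{prop:key}
is the classical bound on the slope of a non-negative function with small
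curvature. For the Gaussian mean that proposition is close to a triangle
inequality, and it is related to the approximation of scan statistics by sparse
families of intervals~\cite{ariascastro05}. The encoding in
Proposition~\ref{prop:bits} is in the spirit of the dyadic description of
H\"older functions by Ciesielski~\cite{ciesielski60}. Kernels, and their
maintenance by merging, are due to Agarwal et al.~\cite{ahv04}. Well-separated
directions were used for streaming lower bounds by Agarwal and
Sharathkumar~\cite{as15}.

\section{Conclusions}\label{sec:conclusions}

We showed that the likelihood ratio detector can be simulated on every stream
with logarithmically many candidates, for all stable models. For the Gaussian
mean we gave matching upper and lower bounds of order $d\epsilon^{-2}\log n$
bits. Approximating the score at all times takes space exponential in $d$, but
only polylogarithmic in $n$ when $d$ is fixed. The latter result answers the
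question of~\cite{tatti19} on space, and extends its guarantee to counts and to
real values.

Our results are theoretical. We have not run experiments or optimized the
constants, and the constant in $\delta$ is probably far too cautious for
practical use.

Some questions remain open. Proposition~\ref{prop:lower} covers neither
randomized algorithms nor dimensions below $c\log(1/\epsilon)$. Both lower
bounds use adversarial streams, and random streams may need less memory. Finally,
we do not know whether the factor $m$ in the number of candidates is necessary,
or how far the stability condition can be weakened.

\appendix

\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

\begin{proof}
Write $Z(u) = Z + u(W_1 - W_2)$. The matrix $M(Z(u))$ lies between
$(1-|u|)M(Z)$ and $(1+|u|)M(Z)$. For each of the cones below, this implies that
$Z(u) \in \cone$ for $|u| < 1$. We will show that $f''$ is always a sum of terms
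\begin{equation}\label{eq:form}
  \frac{\gamma}{(1+u\lambda)(1+u\tau)^2},
  \qquad \gamma \geq 0,\quad |\lambda|, |\tau| \leq 1 .
\end{equation}
For $|u| \leq 1/2$ each of the three factors in the denominator lies in
$[1/2, 3/2]$, which gives $\kappa = 27$.

(a) A regressor $x$ and a response $y$ have the statistic $(xx^\top, xy^\top)$.
The cone consists of the pairs $(V,B)$ such that $V$ is positive semidefinite
and the columns of $B$ lie in the range of $V$. The likelihood is
$\ell = \frac12\operatorname{tr}(B^\top V^+B)$, where $V^+$ is the
pseudo-inverse. All the matrices involved have their ranges within that of
$V(0)$. Restrict to this range, and change the basis so that $V(u)$ is diagonal
with entries $1 + u\lambda_k$, where $|\lambda_k| \leq 1$. If $b_k + uc_k$ are
the rows of $B(u)$, then
\[
  f(u) = \frac12\sum_k \frac{\norm{b_k + uc_k}^2}{1+u\lambda_k}
  \quad\text{and}\quad
  f''(u) = \sum_k \frac{\norm{c_k - \lambda_kb_k}^2}{(1+u\lambda_k)^3} .
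\]

The other cases follow from one identity. If $x(u) = x_0(1+u\lambda)$ and
$y(u) = y_0(1+u\tau)$ with $x_0, y_0 > 0$, then
\begin{equation}\label{eq:entropy}
  \Big(x\log\frac{x}{y}\Big)'' = x\Big(\frac{x'}{x} - \frac{y'}{y}\Big)^2
  = \frac{x_0(\lambda-\tau)^2}{(1+u\lambda)(1+u\tau)^2} .
\end{equation}

(b) The cone consists of the count vectors $c \geq 0$, and
$\ell = \sum_k c_k\log(c_k/t)$, where $t = \sum_k c_k$. A count that is zero in
$Z$ is zero in every $Z(u)$. Eq.~\ref{eq:entropy} applies to the other terms.

(c) Apart from $0$, the cone consists of the pairs $(t,s)$ with $t > 0$, where
$s \geq 0$ for Poisson data and $s > 0$ for gamma data. Up to linear terms,
$\ell$ is $s\log(s/t)$ in the first case and a positive multiple of $t\log(t/s)$
in the second. We argue as in (b).

(d) The cone consists of $0$ and the positive definite matrices $G$ of order
$d+1$. The first diagonal entry $t$ of $G$ is the number of samples. Up to
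linear terms, $\ell = -\frac t2\log\det(G/t)$. We can write
$\det G(u) = \prod_k y_k(u)$, where
$y_k(u) = (\det G(0))^{1/(d+1)}(1+u\tau_k)$ and $|\tau_k| \leq 1$. Then
$f = \frac12\sum_k t\log(t/y_k)$, and Eq.~\ref{eq:entropy} applies to each term.

The log-likelihood of a product is the sum of the log-likelihoods of its
factors, so $f''$ is again a sum of terms as in Eq.~\ref{eq:form}. A Markov
chain, conditioned on its initial state, has one categorical factor for each
state.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:tracklower}}\label{app:track}

We use the lower bound for the indexing problem~\cite{knr99}: if any one of $N$
bits can be recovered from a randomized message with probability $2/3$, then the
message has $\Omega(N)$ bits.

\begin{proof}
Let $\omega(s) = \sqrt{s(1-s)}$ and $h(s) = \omega(s) - s/2 - (s-1/2)^2$. Given
$s_0$ close to $1/2$, choose $\lambda$ and $\nu$ so that
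\[
  G(s) = \lambda\omega(s) - \nu s - h(s)
\]
satisfies $G(s_0) = G'(s_0) = 0$. At $s_0 = 1/2$ this linear system is
non-singular, its solution is $\lambda = 1$ and $\nu = 1/2$, and
$G(s) = (s-1/2)^2$. By continuity there is an absolute constant
$\alpha \leq 1/20$, with $1/\alpha$ an integer, such that for all
$s, s_0 \in [1/2, 1/2+\alpha]$,
\[
  G(s) \geq \tfrac12(s-s_0)^2, \quad 0.9 \leq \lambda \leq 1.1, \quad
  0.4 \leq \nu \leq 0.6, \quad h(s) \geq 0.2 .
\]

Let $\gamma = 4\sqrt\epsilon$, and choose $\epsilon_0$ so that
$\gamma \leq \alpha$. By comparing volumes, the unit ball of $\R^{d-1}$ contains
$K = \lceil\gamma^{1-d}\rceil$ points at pairwise distances at least $\gamma$.
Lifting them to a hemisphere gives $K$ unit vectors in $\R^d$ with the same
property. Let $N = K\lfloor\alpha/\gamma\rfloor \in \Theta(\gamma^{-d})$, and
let $v_1, \dots, v_N$ run through these vectors cyclically. Set $n = 2N/\alpha$,
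$i_k = n/2 + 2k$, and $s_k = i_k/n = 1/2 + \alpha k/N$. For $k \neq l$ we then
have
\[
  (s_k - s_l)^2 + \norm{v_k - v_l}^2 \geq \gamma^2 = 16\epsilon .
\]

Given bits $\beta_1, \dots, \beta_N$, define the first $i_N + 1$ entries by
$P_{i_k} = \beta_kh(s_k)v_k$, and $P_i = 0$ for all other $i \leq i_N+1$. To
recover $\beta_k$, take the values $\lambda$ and $\nu$ for $s_0 = s_k$, and
complete the stream with equal entries so that $P_n = -\nu v_k$. By
Eq.~\ref{eq:r}, with $s = i/n$,
\[
  2n\,q(i,n) = \norm{P_i + s\nu v_k}^2/\omega(s)^2 .
\]

If $i \leq i_N+1$ and $P_i = 0$, then $s \leq 0.6$, and this value is
$\nu^2s/(1-s) \leq 0.54 \leq \frac23\lambda^2$. For $i \geq i_N+1$ the value is
proportional to $(1-s)/s$, which is decreasing, so the same bound holds. If
$i = i_l$ and $\beta_l = 1$, then
\[
  \norm{P_i + s\nu v_k}^2
  = (\lambda\omega(s) - G(s))^2 - h(s)s\nu\norm{v_l - v_k}^2 .
\]
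Here $0 \leq G(s) \leq \lambda\omega(s) \leq 0.55$ and $h(s)s\nu \geq 0.04$.
Hence
\[
  2n\,q(i_l,n) \leq
  \lambda^2\Big(1 - \frac{(s_l-s_k)^2 + \norm{v_l-v_k}^2}{8}\Big),
\]
with equality when $l = k$.

It follows that $2n\,\opt_n = \lambda^2$ if $\beta_k = 1$, and
$2n\,\opt_n \leq (1-2\epsilon)\lambda^2$ if $\beta_k = 0$. The score reported at
time $n$ thus reveals $\beta_k$. So the state after $i_N+1$ entries has
$\Omega(N) = \Omega((16\epsilon)^{-d/2})$ bits.\qed
\end{proof}

\end{document}
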